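\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{\textsc{Continuous Mapping Theorems for the Smallest Argmax Functional in the Presence of Ties}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seijo and Sen proved that the smallest and largest maximizers of processes with jumps in one coordinate converge weakly when the associated pure jump processes converge and the limit has no ties. We replace their assumptions by a necessary and sufficient condition, valid for general sample paths, and give a sufficient first moment condition that allows ties and jumps in any number of coordinates. We then identify the limit law in a large class of problems where it differs from the law of the maximizer of the limiting process. In change-point and change-plane M-estimation, ties are resolved by moving the nuisance parameter infinitesimally in the direction of its own limiting estimation error. Least squares examples show that the change-point estimator can then have a mixture law and be asymptotically dependent on the regression estimators.
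\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}
The limit law of an M-estimator is usually found by rescaling the objective function, computing its weak limit and maximizing that limit. The argmax theorem of \citet{kp} justifies the last step when the limit has a single maximizer. In change-point problems the limit is a compound Poisson process in the change-point parameter, and its maximizers fill at least one interval.

For such problems \citet[Theorems 3.1 and 3.2]{ss}, extending a lemma of \citet{lbm}, showed that the smallest and largest maximizers converge to those of the limit. Besides tightness, they assume that:
\begin{enumerate}
\item[(S1)] the processes are step functions of the first coordinate and continuous in the others;
\item[(S2)] they converge jointly with the \emph{pure jump processes} that count their steps;
\item[(S3)] the limit has \emph{no ties}: different stretches between jumps have different maxima, each attained at one value of the remaining coordinates.
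\end{enumerate}
This theorem remains in current use; see \citet{ghh}, and \citet{ad} for a discussion of its scope. For general paths, \citet{f04,f15,f25} and \citet{fr} obtain one-sided bounds, which place the estimator asymptotically inside the set of maximizers of the limit. These bounds determine the limit law when that set is a point. Limit laws for least squares with several discontinuous coordinates have been derived by \citet{yf}, \citet{kang} and \citet{yc}. Ties are commonly excluded by requiring continuously distributed jumps, as in model (1) and Condition C5 of \citet{kang} and Assumption 5(iii) of \citet{yc}.

The aim of this paper is to remove (S1)--(S3). Theorem \ref{t1} shows that the conclusion of Seijo and Sen holds \emph{if and only if} one inequality between expectations holds. It also treats the whole set of maximizers in any dimension, and shows that a first moment bound on the number of values of the profiled objective function is sufficient. Both theorems of Seijo and Sen are special cases. When the inequality fails, the limiting process gives the wrong answer. Theorem \ref{t2} supplies the right one whenever the part of the objective function that involves the change-point is tame (o-minimal), as it is for squared, absolute, Huber and logistic losses. That theorem makes no assumption about ties or pure jump processes.

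A simple example shows what can happen. Fit $\alpha\ind{Z\le\zeta}+\beta\ind{Z>\zeta}$ by least squares to a binary response whose success probability drops from $\alpha_0=1-q$ to $\beta_0=q<1/2$ at $\zeta_0$. The limiting process has several maximizing stretches with probability $2q(1-q)$. We will see that the estimator asymptotically takes the first of them when $\hat\alpha_n+\hat\beta_n>1$ and the last when $\hat\alpha_n+\hat\beta_n<1$. The smallest maximizer therefore converges, but not to the smallest maximizer of the limit, and it is not asymptotically independent of $(\hat\alpha_n,\hat\beta_n)$.

The idea that lower order terms select among optimizers is classical; see \citet{a96} and, in statistics, \citet{rad}. O-minimality has been used to obtain convergence rates for threshold criteria by \citet{nwg}. Here it shows that the selection is stable outside a null set of values of the nuisance parameter.

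Section \ref{s2} describes the function space and proves the preliminary lemmas. Section \ref{s3} contains the two main theorems. Section \ref{s4} examines the necessity of their hypotheses, and Section \ref{s5} gives the applications.

\section{The space $\mathcal U_B$}\label{s2}
\subsection{Definition and basic properties}
Let $\Theta=T\times\Xi\subset\R^m\times\R^p$ be a closed rectangle, with $m\ge1$ and $p\ge0$. Its points are written $\theta=(t,\xi)$, and coordinates carry upper indices. Fix increasing compact rectangles $B_r=T_r\times\Xi_r$, $r\in\mathbb N$, whose interiors $B_r^\circ$ relative to $\Theta$ cover $\Theta$. The upper semicontinuous hull of a function $f$ is denoted by $\bar f$, and weak convergence by $\wto$.

\begin{defn}[The space $\mathcal U_B$]
For a compact rectangle $B$, let $\mathcal U_B$ be the set of upper semicontinuous $f:B\to[-\infty,\infty]$ with the topology of hypo-convergence. Thus $f_n\to f$ means that, for every $\theta\in B$, $\limsup f_n(\theta_n)\le f(\theta)$ for all sequences $\theta_n\to\theta$, and $f_n(\theta_n)\to f(\theta)$ for at least one such sequence, called a recovery sequence.
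\end{defn}

This space is compact and metrizable, and its Borel $\sigma$-field is generated by the maps $f\mapsto\sup_Ff$ with $F$ compact \citep{a84,mol}. Convergence in it is weaker than convergence in the Skorohod space $\mathcal D_B$ used by \citet{ss}.

\begin{lemma}\label{l1}
The map $f\mapsto\bar f$ is continuous from $\mathcal D_B$ to $\mathcal U_B$.
\end{lemma}
\begin{proof}
If $f_n\to f$ in $\mathcal D_B$, there are homeomorphisms $\lambda_n$ of $B$ tending uniformly to the identity with $\sup_B|f_n-f\circ\lambda_n|\to0$. Then $\sup_B|\bar f_n-\bar f\circ\lambda_n|\to0$. The upper bound follows from the semicontinuity of $\bar f$, and $\lambda_n^{-1}(\theta)$ is a recovery sequence.
\end{proof}

\subsection{The sargmax functional on $\mathcal U_B$}
Let $\mathcal K$ be the Polish space of nonempty compact subsets of $\Theta$ with the Hausdorff metric. We write $\min A$ and $\max A$ for the lexicographically smallest and largest points of a set $A$. These maps are Borel on $\mathcal K$: they are obtained by optimizing one coordinate at a time, and each step is a set-valued map with closed graph. Both are continuous at any $A$ on which the first coordinate has one minimizer and one maximizer.

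Let $A(f)$ be the set of maximizers of $f$. For $f\in\mathcal D_B$, the points $\min A(\bar f)$ and $\max A(\bar f)$ are the sargmax and largmax of \citet{ss}. For $f\in\mathcal U_{B_r}$ define the profile and its number of values by
\[
Pf(t):=\max_{\xi\in\Xi_r}f(t,\xi),\qquad N(f):=\#\{Pf(t):t\in T_r\}\in\mathbb N\cup\{\infty\}.
\]

\begin{lemma}\label{l2}
Let $f_n\to f$ in $\mathcal U_{B_r}$. Then:
\begin{enumerate}[(i)]
\item every limit point of a sequence $\theta_n\in A(f_n)$ lies in $A(f)$;
\item $N(f)\le\liminf N(f_n)$;
\item if $N(f_n)=N(f)<\infty$ for large $n$ and $A(f)=D\times\{\xi^*\}$, then $A(f_n)\to A(f)$ in $\mathcal K$.
\end{enumerate}
In particular, $f\mapsto A(f)$ and $f\mapsto N(f)$ are Borel.
\end{lemma}
\begin{proof}
Suppose $\theta_n\to\theta$ along a subsequence. For any $\theta'$ with recovery sequence $\theta_n'$ we have, along that subsequence, $f(\theta')=\lim f_n(\theta'_n)\le\limsup f_n(\theta_n)\le f(\theta)$. This is (i).

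Given $t$, choose $\xi$ with $f(t,\xi)=Pf(t)$ and a recovery sequence $(t_n,\xi_n)$ for $(t,\xi)$. Then $\liminf Pf_n(t_n)\ge Pf(t)$. Passing to convergent subsequences of maximizers of $f_n(t_n,\cdot)$ gives $\limsup Pf_n(t_n)\le Pf(t)$. So each value of $Pf$ is a limit of values of $Pf_n$, which proves (ii).

For (iii), let $v_1<\dots<v_N$ be the values of $Pf$, and take values $v_{n,j}\to v_j$ of $Pf_n$. For large $n$ they increase with $j$ and are all the values of $Pf_n$. If $t\in D$ and $t_n$ is as above, then $Pf_n(t_n)\to v_N$, so eventually $Pf_n(t_n)=v_{n,N}=\max f_n$. Hence $(t_n,\xi_n')\in A(f_n)$ for some $\xi'_n$, and $\xi_n'\to\xi^*$ by (i). Every point of $A(f)$ is thus a limit of points of $A(f_n)$. Together with (i) and compactness, this is Hausdorff convergence.
\end{proof}

From now on $\Psi_n:\Theta\to[-\infty,\infty)$, $n\ge0$, are random functions. We write $\Psi_{n,r}$ for the hull of the restriction of $\Psi_n$ to $B_r$, and assume that it is a random element of $\mathcal U_{B_r}$. Put
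\[
A_n:=A(\bar\Psi_n),\qquad s_n:=\min A_n,\qquad \ell_n:=\max A_n,\qquad N_{n,r}:=N(\Psi_{n,r}).
\]
The statement $A_n=O_\PP(1)$ means that $A_n$ agrees, on events of probability tending to one, with a tight sequence in $\mathcal K$, with which we identify it. The statement $(s_n,\ell_n)=O_\PP(1)$ is read in the same way. Since $\Psi_{n,r}\le\bar\Psi_n$ with equality on $B_r^\circ$,
\begin{equation}\label{loc}
A_n\cap B_r^\circ\ne\emptyset\quad\Longrightarrow\quad A_n\cap B_r^\circ\subset A(\Psi_{n,r})\subset A_n.
\end{equation}
The next lemma is a coupling form of the one-sided results of \citet{f15,f25}.

\begin{lemma}\label{l3}
Suppose that $\Psi_{n,r}\wto\Psi_{0,r}$ for all $r$ and that $A_0\in\mathcal K$ a.s. Let $A_n'\wto A^*$ in $\mathcal K$, where $A_n'\subset A_n$ with probability tending to one. Then $A^*$ and $A_0$ can be coupled so that $A^*\subset A_0$ a.s.
\end{lemma}
\begin{proof}
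By Lemma \ref{l2}(i), the set $\{(f,A):A\not\subset B_r^\circ\text{ or }A\subset A(f)\}$ is closed in $\mathcal U_{B_r}\times\mathcal K$. By \eqref{loc} it contains $(\Psi_{n,r},A_n')$ with probability tending to one. A weak limit point of these pairs is therefore a coupling of $\Psi_{0,r}$ and $A^*$ under which $\PP(A^*\subset A(\Psi_{0,r}))\ge\PP(A^*\subset B_r^\circ)$. As $r\to\infty$, the right side tends to one and $A(\Psi_{0,r})\wto A_0$. The joint laws of $(A^*,A(\Psi_{0,r}))$ are thus tight. Inclusion is a closed relation, so any limit point of them is the required coupling.
\end{proof}

\subsection{Tame functions}
Fix an o-minimal structure on the real field. This is a class of subsets of Euclidean spaces that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. Its members, and functions whose graphs are members, are called \emph{tame}. Anything defined from tame objects by a first order formula is tame. One such structure contains $\exp$, $\log$ and all restrictions of analytic functions to compact cubes \citep{dm}.

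We use three facts from \citet[Chapter 4, Section 1]{vdd}. For a nonempty tame $S\subset\R^k$ we have $\dim\partial S<k$ and $\dim(\cl S\setminus S)<\dim S$. If $\dim S<k$, then $S$ is a finite union of non-open cells, and so is Lebesgue null.

\begin{lemma}\label{l4}
Let $h:(0,1)\times\R^p\to\R$ be bounded and tame. For Lebesgue almost every $\xi$, $h(\eps,y)$ has a limit as $(\eps,y)\to(0+,\xi)$.
\end{lemma}
\begin{proof}
For rational $c$ let $Z_c:=\partial\{h>c\}\cap((0,1)\times\R^p)$, so $\dim Z_c\le p$. The set $\cl Z_c\cap(\{0\}\times\R^p)$ lies in $\cl Z_c\setminus Z_c$, so it is empty or has dimension less than $p$. For almost every $\xi$ we therefore have $(0,\xi)\notin\cl Z_c$ for all rational $c$. For such $\xi$ and $c$, some connected set $(0,\delta)\times\{y:|y-\xi|<\delta\}$ misses $\partial\{h>c\}$. On that set either $h>c$ throughout or $h\le c$ throughout. Hence no rational lies strictly between the lower and upper limits.
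\end{proof}

\section{Continuous mapping theorems for the sargmax functional on functions with ties}\label{s3}
We first decide when the limiting process gives the correct answer. For $A\in\mathcal K$ put
\[
J(A):=\int_{\R^{m+p}}\bigl(1\wedge\dist(x,A)\bigr)e^{-|x|}\,dx .
\]
This functional is bounded and continuous, and $J(A)>J(A')$ whenever $A\subsetneq A'$.

\begin{thm}\label{t1}
Suppose that $\Psi_{n,r}\wto\Psi_{0,r}$ in $\mathcal U_{B_r}$ for every $r$, and that a.s.\ $A_0=D_0\times\{\xi_0\}$ with $D_0$ nonempty and compact.
\begin{enumerate}[(i)]
\item Let $m=1$ and $(s_n,\ell_n)=O_\PP(1)$. Then $(s_n,\ell_n)\wto(s_0,\ell_0)$ if and only if
\begin{equation}\label{width}
\liminf_{n\to\infty}\EE\arctan(\ell_n^1-s_n^1)\ge\EE\arctan(\ell_0^1-s_0^1).
\end{equation}
\item Let $m\ge1$ and $A_n=O_\PP(1)$. Then $A_n\wto A_0$ in $\mathcal K$ if and only if $\limsup_n\EE J(A_n)\le\EE J(A_0)$.
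\item In each of the settings (i) and (ii), the convergence holds if
\begin{equation}\label{mom}
\limsup_{n\to\infty}\EE N_{n,r}\le\EE N_{0,r}<\infty\quad\text{for every }r.
\end{equation}
More generally, it holds if there are integers $M_r$ with
\begin{equation}\label{trunc}
\lim_{r\to\infty}\PP(N_{0,r}\ge M_r)=0\quad\text{and}\quad\limsup_{r\to\infty}\Delta_r\le0,
\end{equation}
where $\Delta_r:=\limsup_n\EE(N_{n,r}\wedge M_r)-\EE(N_{0,r}\wedge M_r)$.
\end{enumerate}
\end{thm}
\begin{proof}
Necessity in (i) and (ii) is immediate, because the test functions are bounded and continuous.

For sufficiency in (i), let $\omega(A)$ be the diameter of the projection of $A$ on the first axis. It is continuous on $\mathcal K$. Take any subsequence along which the tight sequence $\{s_n,\ell_n\}\in\mathcal K$ converges weakly, say to $A^*$. By Lemma \ref{l3} we may assume $A^*\subset A_0$, so $\omega(A^*)\le\omega(A_0)$. Condition \eqref{width} forces equality a.s. As $A_0\subset\R\times\{\xi_0\}$, it follows that $(\min A^*,\max A^*)=(s_0,\ell_0)$ and that $\min$ and $\max$ are continuous at $A^*$. Thus $(s_n,\ell_n)\wto(s_0,\ell_0)$ along the subsequence, which proves (i).

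In (ii), a subsequential limit $A^*$ of $A_n$ can be coupled so that $A^*\subset A_0$, and it satisfies $\EE J(A^*)\le\EE J(A_0)$. Hence $A^*=A_0$ a.s.

For (iii), note that \eqref{mom} implies \eqref{trunc} on choosing $M_r$ with $\EE[N_{0,r}\ind{N_{0,r}\ge M_r}]\le1/r$. Assume \eqref{trunc} and fix $r$. Let $\phi:\mathcal K\to[-1,1]$ be Borel and a.s.\ continuous at $A_0$. By compactness and Skorohod's representation, every subsequence has a further subsequence along which copies $f_n$ of $\Psi_{n,r}$ satisfy
\[
(f_n,N(f_n))\to(f,N^*)\quad\text{a.s.\ in }\mathcal U_{B_r}\times(\mathbb N\cup\{\infty\}),
\]
where $f$ is a copy of $\Psi_{0,r}$. Lemma \ref{l2}(ii) gives $N^*\ge N(f)$. Since the truncated variables are integers,
\[
\PP\bigl(N(f)<M_r,\ N^*>N(f)\bigr)\le\EE(N^*\wedge M_r)-\EE(N(f)\wedge M_r)\le\Delta_r.
\]
Put $\eta_r:=\Delta_r+\PP(N_{0,r}\ge M_r)+\PP(A_0\not\subset B_r^\circ)$, which tends to zero. Outside an event of probability at most $\eta_r$, the hypotheses of Lemma \ref{l2}(iii) hold and $\phi$ is continuous at $A(f)$, so that $\phi(A(f_n))\to\phi(A(f))$. Also $A(\Psi_{0,r})=A_0$ when $A_0\subset B_r^\circ$. Therefore
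\[
\limsup_{n\to\infty}\bigl|\EE\phi(A(\Psi_{n,r}))-\EE\phi(A_0)\bigr|\le4\eta_r .
\]
In setting (i), take $\phi(A)=h(\min A,\max A)$ with $h$ continuous and $|h|\le1$. By \eqref{loc}, $\phi(A(\Psi_{n,r}))=h(s_n,\ell_n)$ when $s_n,\ell_n\in B_r^\circ$. In setting (ii), take $\phi$ continuous; then $\phi(A(\Psi_{n,r}))=\phi(A_n)$ when $A_n\subset B_r^\circ$. In both cases tightness lets us conclude by sending $r\to\infty$.
\end{proof}

To compare this with \citet{ss}, let $m=1$. Say that $\Psi_n$ has \emph{step form} if $T$ is covered by a locally finite family of disjoint intervals $[a,a')$, the stretches, and $\Psi_n(t,\xi)=V_{n,j}(\xi)$ on the $j$-th stretch, with $V_{n,j}$ continuous. Let $\nu_{n,r}$ be the number of stretches that meet $T_r$.

\begin{cor}\label{c1}
Let the $\Psi_n$ have step form, let $\Psi_n\wto\Psi_0$ in $\mathcal D_B$ for all compact rectangles $B\subset\Theta$, and let $(s_n,\ell_n)=O_\PP(1)$. Suppose that a.s.\ (S3) holds, $s_0$ and $\ell_0$ exist, and no stretch of $\Psi_0$ starts at the right endpoint of any $T_r$. If for each $r$
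\[
\text{either}\quad\nu_{n,r}\wto\nu_{0,r}\qquad\text{or}\quad\limsup_{n\to\infty}\EE\nu_{n,r}\le\EE\nu_{0,r}<\infty,
\]
then $(s_n,\ell_n)\wto(s_0,\ell_0)$.
\end{cor}
\begin{proof}
The set $A_0$ has the form required in Theorem \ref{t1}, and Lemma \ref{l1} gives $\Psi_{n,r}\wto\Psi_{0,r}$ for any choice of the $\Xi_r$. Under either alternative we can choose $M_r$ so that
\[
\PP(\nu_{0,r}\ge M_r)\le1/r,\qquad\limsup_n\EE(\nu_{n,r}\wedge M_r)\le\EE(\nu_{0,r}\wedge M_r)+1/r.
\]
Each value of $P\Psi_{n,r}$ equals $\max_{\Xi_r}V_{n,j}$ for a stretch meeting $T_r$, so $N_{n,r}\le\nu_{n,r}$. For $n=0$ all these values are taken, since each such stretch meets $T_r$ in a nondegenerate interval. By (S3) they are distinct once $\Xi_r$ is large enough. Choose the $\Xi_r$ successively so that $\PP(N_{0,r}\ne\nu_{0,r})\le1/(rM_r)$. Then $\Delta_r\le2/r$, and \eqref{trunc} holds.
\end{proof}

\noindent\textbf{Remark:} If $\Gamma_n$ is the pure jump process of $\Psi_n$ and $T_r=[u,v]$ with $u<0<v$, then $\nu_{n,r}=1+\Gamma_n(u)+\Gamma_n(v)$. Evaluation at the endpoints is continuous on $\mathcal D_{[u,v]}$, so (S2) implies the first alternative. Corollary \ref{c1} therefore contains Theorems 3.1 and 3.2 of \citet{ss}. (Uniqueness of the maximizer of each $V_{0,j}$ is stated in the first of those theorems and used in the proof of the second.) No convergence of the jump locations has to be checked.

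\medskip
We now turn to problems in which \eqref{width} may fail. Let $\Xi=\R^p$, and let $E$ be a set with $\sigma$-fields $\mathcal E_1\subset\mathcal E_2\subset\cdots$. In applications, $\pi\in E$ records the observations near the change-point, and $\mathcal E_r$ describes those that matter on $T_r$.

\begin{defn}[Tame kernel]
A function $H:E\times(0,1)\times T\times\R^p\to\R$ is a tame kernel if, for every $r$:
\begin{enumerate}[(a)]
\item $(\pi,\eps,\xi)\mapsto H(\pi;\eps,\cdot,\xi)|_{T_r}$ is a map into $\mathcal U_{T_r}$, measurable for the product of $\mathcal E_r$ and the Borel sets;
\item for each $\pi$, the restriction of $H(\pi;\cdot)$ to $(0,1)\times T_r\times\R^p$ is tame.
\end{enumerate}
We write $D_r(\pi;\eps,\xi)$ for the set of maximizers of $H(\pi;\eps,\cdot,\xi)$ over $T_r$, and $\Phi_r:=(D_r,\min D_r,\max D_r)$.
\end{defn}

The kernel need not be a step function of $t$, and no continuity in $\pi$, $\eps$ or $\xi$ is required.

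\begin{thm}\label{t2}
Let $H$ be a tame kernel and let $\eps_n\in(0,1)$ tend to zero. For $n\ge0$, let $\Pi_n$ be an $E$-valued variable, measurable for every $\mathcal E_r$, and let $\xi_n$ be a random vector in $\R^p$. Suppose that:
\begin{enumerate}[(i)]
\item for each $r$, with probability tending to one there is a real function $G_n$ such that
\[
\bar\Psi_n(t,\xi)=G_n(\xi)+H(\Pi_n;\eps_n,t,\xi)\quad\text{on }B_r;
\]
\item $A_n=O_\PP(1)$, and $\max\{|\xi-\xi_n|:(t,\xi)\in A_n\}\to0$ in probability;
\item $\PP(\Pi_n\in C,\ \xi_n\in I)\to\PP(\Pi_0\in C,\ \xi_0\in I)$ for all $C\in\bigcup_r\mathcal E_r$ and all bounded open rectangles $I$;
\item for each $r$, with $E$ carrying $\mathcal E_r$, the law of $(\Pi_0,\xi_0)$ is absolutely continuous with respect to the product of the law of $\Pi_0$ and Lebesgue measure.
\end{enumerate}
Then, almost surely, the limit
\[
\Phi_r^0:=\lim_{\eps\downarrow0}\Phi_r(\Pi_0;\eps,\xi_0)
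\]
exists for every $r$ and has the same value $(L,s_*,\ell_*)$ for all large $r$. Moreover,
\[
(A_n,s_n,\ell_n)\wto\bigl(L\times\{\xi_0\},\,(s_*,\xi_0),\,(\ell_*,\xi_0)\bigr).
\]
\end{thm}
\begin{proof}
Fix $k$ and let $\Phi:=(\Phi_1,\dots,\Phi_k)$, a measurable map into a compact metric space. Let $Y_n$ be the projection of $A_n$ on $\R^p$.

\emph{Step 1: existence of the limits.} Fix $\pi$. The coordinates of $\min D_r$ and $\max D_r$, and the numbers $\dist(x,D_r)$ for $x\in\mathbb Q^m$, form a countable family of bounded tame functions of $(\eps,\xi)$. They are continuous functions of $\Phi$ that separate the points of its compact target space. By Lemma \ref{l4}, for almost every $\xi$, $\Phi(\pi;\eps,y)$ has a limit as $(\eps,y)\to(0+,\xi)$.

Let $\eta>0$. For an open rectangle $I$ with rational vertices, let $2I$ be the concentric rectangle with doubled sides. For $j\in\mathbb N$ put
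\[
C(I,j):=\bigl\{\pi:\operatorname{diam}\Phi\bigl(\{\pi\}\times(0,1/j)\times2I\bigr)\le\eta\bigr\}.
\]
For every $\pi$, almost every $\xi$ satisfies $(\pi,\xi)\in\bigcup_{I,j}C(I,j)\times I$. The complement of $C(I,j)$ is the projection of a product-measurable set along a Polish factor. By the measurable projection theorem \citep[Theorem III.23]{cv}, it lies in the completion of $\mathcal E_k$ under the law of $\Pi_0$. Replace each $C(I,j)$ by a subset in $\mathcal E_k$ with the same measure. Fubini's theorem and (iv) give
\begin{equation}\label{cover}
\PP\Bigl((\Pi_0,\xi_0)\in\bigcup_{I,j}C(I,j)\times I\Bigr)=1.
\end{equation}
Taking a sequence $\eta\downarrow0$, the Cauchy criterion shows that $\Phi^0:=(\Phi^0_1,\dots,\Phi^0_k)$ exists a.s.

\emph{Step 2: weak convergence.} We claim that
\begin{gather}
(\Phi(\Pi_n;\eps_n,\xi_n),\xi_n)\wto(\Phi^0,\xi_0),\label{conv}\\
\sup_{\xi\in Y_n}\dist\bigl(\Phi(\Pi_n;\eps_n,\xi),\Phi(\Pi_n;\eps_n,\xi_n)\bigr)\to0\quad\text{in outer probability}.\label{osc}
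\end{gather}
Given $\eta$, choose in \eqref{cover} a finite subunion $\mathcal W=\bigcup_iC(I_i,j_i)\times I_i$ of probability greater than $1-\eta$. Choose $e_i\in(0,1/j_i)$ and $y_i\in I_i$. On $\mathcal W$ define $\varphi(\pi,\xi):=\Phi(\pi;e_i,y_i)$, where $i$ is the first index whose product set contains $(\pi,\xi)$. Let $\varphi$ be constant off $\mathcal W$.

The products $C\times I$ in (iii) form a class closed under intersection. By inclusion and exclusion, the convergence in (iii) extends to the ring they generate. This ring contains $\mathcal W$. It also contains $\{\varphi\in O\}\cap(E\times I)$ for each open $O$ and bounded open rectangle $I$. The sets $O\times I$ are closed under intersection, and every open set is a countable union of them. By Theorem 2.2 of \citet{bi},
\[
(\varphi(\Pi_n,\xi_n),\xi_n)\wto(\varphi(\Pi_0,\xi_0),\xi_0),\qquad\text{and also}\quad\lim_n\PP((\Pi_n,\xi_n)\in\mathcal W)>1-\eta.
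\]
If $(\Pi_0,\xi_0)\in\mathcal W$, then $\Phi^0$ is within $\eta$ of $\varphi(\Pi_0,\xi_0)$. For large $n$ we have $\eps_n<\min_i1/j_i$. By (ii), with probability tending to one, $\xi_n\in I_i$ implies $Y_n\subset2I_i$ for each of the finitely many $i$. If in addition $(\Pi_n,\xi_n)\in\mathcal W$, then $\Phi(\Pi_n;\eps_n,\xi)$ is within $\eta$ of $\varphi(\Pi_n,\xi_n)$ for all $\xi\in Y_n\cup\{\xi_n\}$. As $\eta$ is arbitrary, \eqref{osc} follows, and testing against bounded Lipschitz functions gives \eqref{conv}.

\emph{Step 3: removal of the truncation.} Let $r\le k$. Suppose that $A_n\subset B_r$ and that the identity in (i) holds on $B_k$. For $\xi\in Y_n$, the function $\bar\Psi_n(\cdot,\xi)$ attains the global maximum of $\bar\Psi_n$, and does so only in $T_r$. Since $G_n$ does not depend on $t$,
\begin{equation}\label{sec}
\{t:(t,\xi)\in A_n\}=D_{r'}(\Pi_n;\eps_n,\xi)\qquad(\xi\in Y_n,\ r\le r'\le k).
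\end{equation}
Let $q_r:=\limsup_n\PP(A_n\not\subset B_r)$, which tends to zero. By \eqref{conv}--\eqref{sec} and the portmanteau theorem,
\[
\PP\Bigl(\max_{r\le r'\le k}\dist(\Phi^0_{r'},\Phi^0_r)>\delta\Bigr)\le q_r\quad\text{for all }\delta>0.
\]
Let $\delta\downarrow0$ and $k\to\infty$. It follows that $\Phi_r^0$ is a.s.\ eventually constant, and that it differs from its final value with probability at most $q_r$.

On the same event, \eqref{sec} gives $A_n=\bigcup_{\xi\in Y_n}D_r(\Pi_n;\eps_n,\xi)\times\{\xi\}$. Hence $s_n=(\min D_r(\Pi_n;\eps_n,\xi'),\xi')$ for some $\xi'\in Y_n$, and likewise for $\ell_n$. By \eqref{osc} and (ii), on this event $(A_n,s_n,\ell_n)$ is within $o_\PP(1)$ of
\[
\bigl(D_r\times\{\xi_n\},\,(\min D_r,\xi_n),\,(\max D_r,\xi_n)\bigr),\qquad D_r=D_r(\Pi_n;\eps_n,\xi_n).
\]
So, by \eqref{conv}, for a Lipschitz test function bounded by one, its expectations at $(A_n,s_n,\ell_n)$ and at the asserted limit differ asymptotically by at most $4q_r$. Let $r\to\infty$.
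\end{proof}

\noindent\textbf{Remark:} Condition (iii) is a form of stable convergence in the sense of \citet{ren}. In the setting of Theorem \ref{t1}(ii), the second half of condition (ii) holds automatically with $\xi_n$ the $\xi$-component of $s_n$, by Lemma \ref{l3}. Condition (i) is an exact identity, since arbitrarily small terms can break a tie. It holds for the additive criteria of Section \ref{s5}; we do not claim it for the Cox partial likelihood.

\section{On the necessity of the hypotheses}\label{s4}
\citet[Section 4]{ss} show that (S2) cannot simply be deleted from their theorem. They take for $\Psi_0$ the negative of a two-sided Poisson process, with maximizing stretch $[\tau_{-1},\tau_1)$, and add $1/n$ on $[\tau_{-1}/2,\tau_1/2)$. This halves $\ell_n^1-s_n^1$, so \eqref{width} fails. Theorem \ref{t2} applies with $p=0$, $\eps_n=1/n$ and $\Pi_n$ the Poisson path, and it gives the correct limit $L=[\tau_{-1}/2,\tau_1/2]$. If the bump is placed on the middle half of the next stretch instead, then (S2) still fails but $A_n=A_0$ for $n\ge2$. Thus (S2), unlike \eqref{width}, is not necessary.

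We next show that Theorem \ref{t2} is false without tameness, false without (iv), and false if (iii) is relaxed to weak convergence. Let $T=[-1,1]$, let $Z$ be standard normal, and for $n\ge2$ put
\[
\Psi_n(t,\xi)=-|\xi-\xi_n|^2+h(\Pi_n;\eps_n,\xi)\ind{t\ge1/2}.
\]
The kernel is the hull in $t$ of $h\ind{t\ge1/2}$. Consider three choices.
\begin{enumerate}[(a)]
\item Take $p=1$, $\xi_n=Z$, $h=\eps\sin(1/\eps)$, and $\eps_n\to0$ with $\sin(1/\eps_n)=(-1)^n$. Only tameness fails.
\item Take $p=2$, $\xi_n=(Z,Z+(-1)^n/n)$, $\xi_0=(Z,Z)$, $\eps_n=n^{-2}$ and $h=\eps\,\xi\cdot(-1,1)$. Only (iv) fails. The maximum over $t>1/2$ is $(-1)^n\eps_n/n+\eps_n^2/2$.
\item Take $p=1$, $\xi_n=Z$, $E=\R$, $\Pi_n=(-1)^n/n$, $\Pi_0=0$ and $h=\pi$. Only (iii) fails, although $(\Pi_n,\xi_n)\wto(\Pi_0,\xi_0)$.
\end{enumerate}
In each case the maximum over $t<1/2$ is zero, and the maximum over $t>1/2$ has sign $(-1)^n$. So $s_n^1$ alternates between $1/2$ and $-1$ and has no limit law. In each case $\Psi_n$ converges locally uniformly and its pure jump process is $\ind{t\ge1/2}$ for all $n$. Convergence of the pure jump processes is therefore not sufficient once ties are allowed.

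\section{Applications}\label{s5}
\subsection{M-estimation of a change-point or a change-plane}
Let $(U_i,V_i)$ be i.i.d.\ copies of $(U,V)$, where $U$ is real and $V$ is a random vector with law $\mu$. Suppose that $U$ has a bounded conditional density $f(u|v)$ with one-sided limits $f_\pm(v)$ at $u=0$. Let $w(V)\in\R^m$ be integrable. We maximize
\[
\mathbb M_n(\gamma,b):=\sum_{i=1}^n\bigl\{g_0(U_i,V_i,b)+g(U_i,V_i,b)\ind{U_i\le w(V_i)\cdot\gamma}\bigr\}
\]
over $b\in\R^p$ and $\gamma$ in a neighborhood of $0\in\R^m$. The true boundary is $\{U=0\}$, and a change-point corresponds to $w\equiv1$. The functions $g_0$ and $g$ are Borel, and continuous in $b$. Put
\[
\Psi_n(t,\xi):=\mathbb M_n(t/n,b_0+\xi/\sqrt n)-\mathbb M_n(0,b_0),
\]
with value $-\infty$ when $t/n$ is not an allowed parameter. We assume:
\begin{enumerate}
\item[(A1)] for each $v$, $g(\cdot,v,\cdot)$ is tame and has finite limits $g_\pm(v)$ as $(u,b)\to(0\pm,b_0)$;
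\item[(A2)] $\Psi_n(0,\xi)=\xi\cdot S_n-\frac12\xi\cdot\mathcal I\xi+o_\PP(1)$ uniformly on compact sets, where $\mathcal I$ is positive definite, $S_n=n^{-1/2}\sum_i\psi(U_i,V_i)$, and $\psi$ is centered with finite nonsingular covariance $\Sigma$;
\item[(A3)] $A_n=O_\PP(1)$.
\end{enumerate}
Here (A2) is the usual expansion for a known boundary, and (A3) is the usual pair of rates $n$ and $\sqrt n$. The jumps $g_\pm(V)$ may have atoms, including an atom at zero.

Let $\Pi_0$ be a Poisson process with intensity $f_{\sgn\tau}(v)\,d\tau\,\mu(dv)$, and let $\xi_0\sim N(0,\mathcal I^{-1}\Sigma\mathcal I^{-1})$ be independent of it. Let $H$ be the hull in $t$ of
\begin{equation}\label{ker}
H^\circ(\pi;\eps,t,\xi):=\sum_{(\tau,v)\in\pi}g(\eps^2\tau,v,b_0+\eps\xi)\bigl(\ind{\tau\le w(v)\cdot t}-\ind{\tau\le0}\bigr).
\end{equation}
Take $T_r=[-r,r]^m$ and $\Xi_r=[-r,r]^p$.

\begin{thm}\label{t3}
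Assume (A1)--(A3). Almost surely there is a compact set $L$ such that, for every large $r$, $D_r(\Pi_0;\eps,\xi_0)=L$ for all sufficiently small $\eps$. Moreover,
\[
(A_n,s_n,\ell_n)\wto\bigl(L\times\{\xi_0\},\,(\min L,\xi_0),\,(\max L,\xi_0)\bigr).
\]
\end{thm}
\begin{proof}
We apply Theorem \ref{t2} with $\eps_n=n^{-1/2}$, $\Pi_n=\sum_i\delta_{(nU_i,V_i)}$, $G_n=\Psi_n(0,\cdot)$ and $\xi_n=\mathcal I^{-1}S_n$. For $t\in T_{r+1}$, only points in the window
\[
F_r:=\{(\tau,v):|\tau|\le(r+1)\sqrt m\,|w(v)|\}
\]
contribute to \eqref{ker}. Let $E$ consist of the point configurations that are finite on each $F_r$ and have no point with $\tau=0$. Let $\mathcal E_r$ be generated by the restriction to $F_r$.

The indicators attached to the points in $F_r$ split $\R^m$ into finitely many convex cells. On $T_{r+1}$, $H^\circ$ is given on each cell by a tame function of $(\eps,\xi)$ that is continuous in $\xi$. At $t\in T_r$, $H$ is the largest of these functions over the cells whose closures contain $t$. Whether a cell meets a given ball is a semialgebraic condition on the pairs $(\tau,w(v))$, so the supremum of $H$ over any compact set of $t$ is measurable. Thus $H$ is a tame kernel. For large $n$ we have $\Psi_n=G_n+H^\circ(\Pi_n;\eps_n,\cdot)$ on $B_{r+1}$. By continuity in $\xi$, the hull in $(t,\xi)$ equals the hull in $t$, which gives (i). Condition (iv) is clear.

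Let $p_n:=\PP((nU,V)\in F_r)=O(1/n)$. The restriction of $\Pi_n$ to $F_r$ consists of a Binomial$(n,p_n)$ number of i.i.d.\ points. Its mean measure has density $f(\tau/n|v)$, which converges in $L^1(F_r,d\tau\,d\mu)$ by bounded convergence. Hence $\Pi_n\to\Pi_0$ in total variation on $\mathcal E_r$.

Replace each observation in the window by a fresh draw from the law of $(U,V)$ conditioned to fall outside it, and let $S_n'$ be the resulting normalized sum. Then $S_n'$ is independent of the restriction of $\Pi_n$ to $F_r$. By the Cauchy--Schwarz inequality,
\[
\EE|S_n-S_n'|\le(np_n)^{1/2}\bigl(\EE[|\psi|^2\ind{(nU,V)\in F_r}]\bigr)^{1/2}+\frac{\sqrt n\,p_n\,\EE|\psi|}{1-p_n}\to0.
\]
The central limit theorem and the total variation convergence now give (iii).

Let $Q_0(\pi;t)$ be \eqref{ker} with $g$ replaced by $g_{\sgn\tau}(v)$. For each $\pi$, (A1) gives $H^\circ\to Q_0$ uniformly on $B_{r+1}$ as $\eps\downarrow0$. By total variation convergence and (A2), uniformly on $B_r$,
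\[
\bar\Psi_n(t,\xi)=\bar Q_0(\Pi_n;t)+\tfrac12\xi_n\cdot\mathcal I\xi_n-\tfrac12(\xi-\xi_n)\cdot\mathcal I(\xi-\xi_n)+o_\PP(1).
\]
On the event that $A_n\subset B_r$ and $\xi_n\in\Xi_r$, compare each $(t,\xi)\in A_n$ with $(t,\xi_n)$. This gives $|\xi-\xi_n|=o_\PP(1)$ uniformly over $A_n$. With (A3) and the tightness of $\xi_n$, (ii) follows.

Finally, for fixed $\pi$ and $r$, the set $D_r$ is a union of closures of cells intersected with $T_r$, so it takes finitely many values. Since it converges as $\eps\downarrow0$, it is eventually constant. In particular $s_*=\min L$ and $\ell_*=\max L$.
\end{proof}

\noindent\textbf{Remark:} Suppose that $H^\circ(\Pi_0;\eps,t,\xi_0)=\sum_k\eps^kQ_k(t)$ is a polynomial in $\eps$. For small $\eps$, finitely many polynomials are ordered lexicographically by their coefficients. Taking $r$ so large that $L\subset T_r^\circ$, we see that $L$ is the closure of the set of $t$ that maximize $(Q_0(t),Q_1(t),\dots)$ lexicographically. The weak limit of the objective function retains only $Q_0$.

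\subsection{Stochastic design change-point regression}
Consider the model
\[
Y=(X\cdot\alpha_0+e^-)\ind{Z\le\zeta_0}+(X\cdot\beta_0+e^+)\ind{Z>\zeta_0},\qquad\delta:=\alpha_0-\beta_0\ne0.
\]
Assume that $Z$ is independent of $V=(X,e^-,e^+)$ and has a bounded density $f_Z$ that is continuous and positive at $\zeta_0$. Let $X$ be bounded with $\EE XX^\top$ nonsingular, and let $\EE(e^\pm|X)=0$ and $\operatorname{Var}(e^\pm|X)=\sigma^2\in(0,\infty)$. We use least squares over all $(\alpha,\beta)$ and $\zeta\in[c_1,c_2]$, where $c_1<\zeta_0<c_2$ and $\PP(Z\le c_1)\PP(Z>c_2)>0$.

\begin{cor}\label{c2}
Conditions (A1)--(A3) hold in this model, so Theorem \ref{t3} gives the joint limit law of $n(\hat\zeta_n-\zeta_0)$, $\sqrt n(\hat\alpha_n-\alpha_0)$ and $\sqrt n(\hat\beta_n-\beta_0)$ for the smallest and the largest least squares estimators.
\end{cor}
\begin{proof}
Take $U=Z-\zeta_0$, $w\equiv1$, $b=(\alpha,\beta)$, $g_0=-(Y-X\cdot\beta)^2$ and
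\[
g=\{X\cdot(\alpha-\beta)\}\{2Y-X\cdot(\alpha+\beta)\}.
\]
On each side of $u=0$, $g$ is a polynomial in $b$, so (A1) holds. The law of large numbers gives (A2) with $\psi=2(e^-X\ind{U\le0},\,e^+X\ind{U>0})$.

Since $\Psi_n(0,0)=0$, (A3) follows if $\{\Psi_n\ge-1\}$ is bounded in probability. We treat $\zeta\ge\zeta_0$, the other side being symmetric. In the original parameters,
\[
\Psi_n=\rho_1(\alpha-\alpha_0)+\rho_2(\alpha-\beta_0)+\rho_3(\beta-\beta_0),\qquad\rho_j(x):=\sum\{2e_iX_i\cdot x-(X_i\cdot x)^2\}.
\]
Here $e_i$ is the realized error, and the three sums run over $Z_i\le\zeta_0$, $\zeta_0<Z_i\le\zeta$ and $Z_i>\zeta$. Let $k$ be the number of terms in $\rho_2$. Ordered by $Z_i$, the pairs $(X_i,e_i)$ to the right of $\zeta_0$ form an initial segment of an i.i.d.\ sequence. By Kolmogorov's maximal inequality, all three sums $\sum e_iX_i$ are $O_\PP(\sqrt n)$ uniformly in $\zeta$. The third block contains every $Z_i>c_2$. So, for some constant $\kappa>0$ and with probability tending to one, uniformly in the parameters,
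\[
\rho_1+\rho_3\le O_\PP(1)-\kappa n(|\alpha-\alpha_0|^2+|\beta-\beta_0|^2),\qquad\rho_2\le|\alpha-\beta_0|\,O_\PP(\sqrt n).
\]
If $|\alpha-\alpha_0|>|\delta|/2$, then $|\alpha-\beta_0|\le3|\alpha-\alpha_0|$, and these bounds give $\Psi_n<-1$ throughout that region with probability tending to one. Otherwise $|\delta|/2\le|\alpha-\beta_0|\le3|\delta|/2$. The strong law for the partial sums of $e_iX_i$ and $X_iX_i^\top$ then gives $\rho_2\le O_\PP(1)-\kappa'k$, uniformly in $k$ and $\alpha$, for some $\kappa'>0$. Thus $\Psi_n\ge-1$ forces
\[
n|\alpha-\alpha_0|^2+n|\beta-\beta_0|^2+k=O_\PP(1).
\]
As $f_Z$ is bounded below near $\zeta_0$, it also forces $n(\zeta-\zeta_0)=O_\PP(1)$.
\end{proof}

The limit is explicit. Write $\xi_0=(\xi_\alpha,\xi_\beta)$ and $\xi_\pm=\xi_\alpha\pm\xi_\beta$. Let $(\tau_j)$ be a Poisson process on $\R$ of rate $f_Z(\zeta_0)$, with independent marks $(X_j,e_j)$ distributed as $(X,e^{\sgn\tau_j})$. Put $\chi_j(t):=\ind{\tau_j\le t}-\ind{\tau_j\le0}$ and $y_j:=2e_j-\sgn(\tau_j)X_j\cdot\delta$. Then
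\begin{equation}\label{ls}
H^\circ(\Pi_0;\eps,t,\xi_0)=\sum_j(X_j\cdot\delta+\eps X_j\cdot\xi_-)(y_j-\eps X_j\cdot\xi_+)\chi_j(t).
\end{equation}

\subsection{A change-point in a binary response}
In the example of the Introduction, $X=1$, $\delta=1-2q>0$ and $y_j=\pm1$. Formula \eqref{ls} becomes
\[
(\delta+\eps\xi_-)\Bigl(R(t)-\eps\xi_+\sum_j\chi_j(t)\Bigr),\qquad R(t):=\sum_jy_j\chi_j(t).
\]
On each side of the origin, moving outward, $R$ is a simple random walk that steps up with probability $q$. The sum $\sum_j\chi_j$ increases by one at each $\tau_j$. Hence $L$ is the closure of the first maximizing stretch of $R$ if $\xi_+>0$, and of the last if $\xi_+<0$. Let $t_{\rm first}$ and $t_{\rm last}$ be the left endpoints of these stretches. For the smallest least squares estimator,
\[
\bigl(n(\hat\zeta_n-\zeta_0),\ \sqrt n(\hat\alpha_n+\hat\beta_n-1)\bigr)\wto\bigl(t_{\rm first}\ind{\xi_+>0}+t_{\rm last}\ind{\xi_+<0},\ \xi_+\bigr),
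\]
where $\xi_+$ is a nondegenerate centered normal variable independent of $R$.

To find the probability of a tie, put $\rho=q/(1-q)$. A one-sided walk has maximum $k\ge0$ with probability $\rho^k(1-\rho)$. By the strong Markov property, it has maximum $k$ and visits $k$ only once with probability $\rho^k(1-\rho)(1-q)$. The two one-sided maxima agree with probability $(1-\rho)/(1+\rho)=1-2q$. There is a single maximizing stretch if they differ and the larger is visited once, or if both are zero and are never revisited. Therefore
\[
\PP(t_{\rm first}<t_{\rm last})=1-2q(1-q)-(1-2q)^2=2q(1-q).
\]
The smallest maximizer of the limiting process is $t_{\rm first}$. The true limit is never smaller, and is strictly larger with probability $q(1-q)$, so the two laws differ. Its conditional laws given $\xi_+>0$ and $\xi_+<0$ also differ, so asymptotic independence fails.

\subsection{A threshold in a treatment effect}
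Ties also occur with Gaussian errors. Let $X=(1,W)$, where $W$ is a nondegenerate Bernoulli treatment indicator, and let the errors be $N(0,\sigma^2)$ and independent of $W$. Suppose that both coefficients are fitted on each side but only the treatment effect changes, so that $\delta=(0,\vartheta)$ with $\vartheta\ne0$.

In \eqref{ls}, $Q_0=\vartheta\sum_{W_j=1}y_j\chi_j$ involves only the treated points. Its outward steps are Gaussian with mean $-\vartheta^2$. It therefore has a single maximizing interval $[a,a')$, bounded by consecutive treated points. On this interval
\[
Q_1(t)=\text{constant}+2\xi_-^1\sum_{W_j=0}e_j\chi_j(t),
\]
and $\xi^1_-\ne0$ a.s. If $[a,a')$ contains $K$ untreated points, they divide it into pieces numbered $0,\dots,K$ from the left. The set $L$ is the closure of the piece on which this symmetric Gaussian random walk is largest. By the discrete arcsine law of Sparre Andersen \citep[Section XII.8]{fel}, given $Q_0$ and the locations of the points, piece $j$ is selected with probability
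\[
\binom{2j}{j}\binom{2K-2j}{K-j}4^{-K},\qquad0\le j\le K.
\]
For the smallest least squares estimator, $n(\hat\zeta_n-\zeta_0)$ converges weakly to the left endpoint of the selected piece. This endpoint exceeds $a$, the smallest maximizer of the limiting process, with positive probability.

\end{document}
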